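# Black-Box Single-Agent Poisoning in Smooth Strongly Monotone Games: A Universal Real-Time Attack and a Defense Against Lagged Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Cheng, Wei and Xu (2025) showed that an attacker who knows one agent's utility can derail bandit learning in strongly monotone games with a sublinear budget, and that faster learning makes the attack cheaper. They asked whether this knowledge is needed. We study the question for smooth games with standard Gaussian payoff noise. The answer depends on whether the attacker sees the other agents' *current* actions.

If it does, it needs no knowledge of the game. For each $\alpha\le 1/4$, one attack defeats every dynamics that converges at rate $t^{-\alpha}$ in all such games. Almost surely, it holds the victim near a chosen action in all but a vanishing fraction of rounds, with budget $\tilde O(T^{1-\alpha})$.

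If it sees those actions one round late, the trade-off between speed and robustness can be avoided. We give dynamics, using one secret common bit per round, that reach interior equilibria at the nearly optimal rate $\tilde O(t^{-1/4})$ and still converge under any budget $O(T/\log^2T)$. The attacker may see the victim's current action and know everything except the linear terms of the other utilities. Robustness holds for almost every value of those terms, provided the other agents' equilibrium responses are interior and the victim's marginal utility depends nondegenerately on their actions.

Both results are asymptotic, and in both the attacker chooses its corruption before seeing the current payoff.

## 1 Introduction

Firms that set quantities and bidders that share a resource often learn from nothing but their own payoffs. Tampering with one such payoff stream affects everyone, because the other agents adapt to the victim. Yao et al. (2025) made this precise for multi-agent learning (MAL) in strongly monotone games. Their attack, SUSA, moves any dynamics with mean-square error $O(t^{-2\alpha})$ away from the Nash equilibrium (NE) at a total cost of $O(T^{1-2\alpha/3})$ over $T$ rounds. They concluded that efficiency and robustness are intrinsically in conflict.

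SUSA draws on two resources: exact knowledge of the victim's utility, and a view of all current actions. Yao et al. single out the first as a limitation and ask for an attack that does without it. Substituting an estimate of the utility does not settle the question. A frozen estimate generally leaves a nonzero corruption at the new equilibrium, so its cost is linear. A changing estimate makes the environment nonstationary, and convergence guarantees for fixed games no longer apply. The agents might even notice the changes and switch to a slow, robust method.

The conflict could therefore be a property of learning, or a consequence of granting the attacker exact knowledge. We show that both are possible, and that the second resource decides between them. Our contributions, for smooth games with Gaussian noise, are as follows.

1. **An attack without knowledge (Theorem 1).** A *real-time* attacker, who sees all current actions, can steer the victim close to any action, in time average, with budget $\tilde O(T^{1-\alpha})$. It knows the exponent $\alpha\le1/4$, but neither the utilities nor the dynamics. We assume only that the dynamics converge at rate $t^{-\alpha}$ in every game, so they may run any tests on their data.
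2. **A defense without a trade-off (Theorem 2).** A *lagged* attacker sees the victim's action at once and the other actions one round late. Agents with secret common bits can have rate $\tilde O(t^{-1/4})$ and also withstand budget $O(T/\log^2T)$, even if this attacker knows the victim's utility. This needs interiority and coupling conditions, and holds for almost every value of the other agents' linear terms.

The table shows whether a budget $T^{\rho}$ with $\rho<1$ defeats every polynomially convergent dynamics, under the assumptions of the cited results.

| The attacker knows | Real-time | Lagged |
|---|---|---|
| the whole game | yes (Yao et al.) | yes (Remark 2) |
| the victim's utility | yes (Yao et al.) | **no (Theorem 2)** |
| no utility | **yes (Theorem 1)** | **no (Theorem 2)** |

**Related Work.** Bandit learning in strongly monotone games was developed by Bravo et al. (2018) and Ba et al. (2024). With noise, the exponent $1/4$ cannot be improved uniformly over games, even for one agent (Shamir, 2013).

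Black-box reward poisoning is known for finite and contextual bandits (Jun et al., 2018; Liu & Shroff, 2019; Garcelon et al., 2020) and for tabular reinforcement learning (Rakhsha et al., 2021). Garcelon et al. point out the nonstationarity problem described above. The guarantees for Gaussian process bandits (Han & Scarlett, 2022) and the black-box guarantee for linear MDPs (Aguilar Escamilla et al., 2026) concern particular learners. Such attacks typically preserve the rewards of a target and depress the rest. In a smooth monotone game, an untouched neighborhood contains no false equilibrium, so a different mechanism is needed.

Robustness is known to depend on whether the attacker sees the learner's own action (Liu et al., 2024). Both of our attackers do see it. Tang et al. (2026) study a player who exploits leaked exploration through her actions, without altering payoffs.

Our attack borrows innovations processes (Kailath, 1968), random prior functions (Osband et al., 2018), one-step estimation (van der Vaart, 1998), information-gain bounds (Srinivas et al., 2010) and universal search (Levin, 1973). Our defense adapts dynamic watermarking (Satchidanandan & Kumar, 2017) and the Gaussian noise addition used for privacy (Dwork & Roth, 2014).

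## 2 Preliminaries

There are $n\ge2$ agents. Agent $i$ picks $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior. Her utility $u_i$ is $C^\infty$ on a neighborhood of $\mathcal X=\prod_i\mathcal X_i$. Norms are Euclidean.

### 2.1 Monotone Games

Let $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_n)$. By a *game* we mean a tuple $\mathcal G=(u_1,\dots,u_n)$ that is $\beta$-strongly monotone for some $\beta>0$:
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2\qquad(x,x'\in\mathcal X).$$
Its unique NE $x^*$ (Rosen, 1965) is characterized by
$$\langle v(x^*),x-x^*\rangle\le0\qquad(x\in\mathcal X).\tag{1}$$

Agent $k$ is the victim. We write $u=u_k$ and $x=(y,w)$, where $y=x_k$ and $w=x_{-k}$. For fixed $y$, the other agents play a strongly monotone game, whose NE we denote by $w^*(y)$.

**Definition 1.** A game is *interior* if $x^*$ is an interior point of $\mathcal X$ and $w^*(y)$ is an interior point of $\mathcal X_{-k}$ for every $y\in\mathcal X_k$. It is *coupled* if $\nabla_w\nabla_yu$ has rank $d_k$ everywhere on $\mathcal X$.

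Linear Cournot games are coupled. The homogeneous instances in the experiments of Yao et al. are also interior: there $\mathcal X_i=[0,50]$, $n\ge10$ and $w_i^*(y)=(180-y)/n$.

### 2.2 Learning Dynamics and Attackers

In round $t$ the agents play $x_t=(y_t,w_t)$. Agent $i$ earns $u_i(x_t)+\xi_{t,i}$, where the noises are independent $N(0,1)$ variables. The victim earns $r_t=u(x_t)+\xi_t$ but observes $\tilde r_t=r_t+c_t$. The others observe what they earn. Each agent acts on her own observations and a random seed. The seeds may be correlated.

**Definition 2.** A dynamics is *$\alpha$-MAL* on a class of games if, for each game in the class, there is a constant $C$ such that $\mathbb E\|x_t-x^*\|\le Ct^{-\alpha}$ for all $t$ when there is no attack. If no class is named, we mean all games on $\mathcal X$.

By Jensen's inequality, this includes the $(\alpha,p)$-MAL dynamics of Yao et al. for $p\ge1$.

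**Definition 3.** A *lagged* attacker chooses $c_t$ from all past actions, the past payoffs $r_1,\dots,r_{t-1}$, the victim's current action $y_t$, and private randomness. A *real-time* attacker also sees $w_t$. Neither sees the seeds or the other agents' payoffs. The budget used by round $T$ is $\sum_{t\le T}|c_t|$.

## 3 Vulnerability to Real-Time Attackers with No Knowledge

Fix a target $z\in\mathcal X_k$ and an accuracy $\varepsilon>0$. We first build an attack from a rough description of $u$, and then remove the need for that description. The proofs are in Appendix A.

### 3.1 Aiming at a Payoff Level

A corrupted game is cheap to maintain when the corrupted and true utilities agree at its equilibrium. This is an exact equation in the unknown function $u$. We arrange for the victim to solve it herself.

Fix a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$.

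**Definition 4 (Sketch and surrogate).** A *sketch* $\mathsf S$ consists of a point $\bar x=(\bar z,\bar w)$, an affine function $\bar u$ with $\nabla_y\bar u\ne0$, and numbers $M,\rho>0$, all with rational data. Writing $q=\nabla_y\bar u/\|\nabla_y\bar u\|^2$, we require $M\rho\|q\|(2+\|q\|)\le1/2$. Put $\chi(x)=\chi_0((x-\bar x)/\rho)$ and
$$\Phi(x,r)=\bar u(\bar z,w)-\frac M2\big\|y-\bar z+\chi(x)\,(r-\bar u(x))\,q\big\|^2.\tag{2}$$
The *surrogate* $\tilde{\mathcal G}$ replaces $u$ by $f(x)=\Phi(x,u(x))$. The sketch is *valid* if:

1. $|u-\bar u|\le\rho$ on $\mathcal X\cap\operatorname{supp}\chi$;
2. $\tilde{\mathcal G}$ is strongly monotone;
3. its NE $\tilde x$ satisfies $\|\tilde x_k-z\|\le\varepsilon$ and $f(\tilde x)=u(\tilde x)$.

Suppose that $\chi(x)=1$ and that the vector in (2) vanishes at $r=u(x)$. Its inner product with $\nabla_y\bar u$ gives
$$u(x)=\bar u(\bar z,w)=f(x).\tag{3}$$
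A victim who maximizes $f$ thus moves to a point where the corruption is exactly zero, although the sketch is inexact.

**Lemma 1.** *Every game has a valid sketch. If the game is interior, the sketch can be chosen so that $\tilde x$ is interior.*

### 3.2 Simulating the Surrogate from Noisy Payoffs

The attacker would like to add $f(x_t)-u(x_t)$, but it cannot evaluate $u$. The **L**evel-**S**et **A**ttack, LSA$(\mathsf S)$, keeps two estimates of $u(x_t)$. The *hidden estimate* $m_t$ comes from a Kalman-type filter started at a random function. The *pilot* $p_t$ comes from a regression on noisy copies of past hidden estimates. The corruption is
$$c_t=\Phi(x_t,p_t)+\partial_r\Phi(x_t,p_t)\,(m_t-p_t)-m_t.\tag{4}$$
Algorithm 1 in Appendix A gives the updates.

The squared errors of such estimates are generally not summable, so the errors must not bias the observations at first order. After a change of measure, the hidden error is centered given everything the agents have seen, and it only inflates the variance. The pilot error enters squared, because (4) is a linearization. The divergence from the surrogate is then a sum of fourth powers of errors, which converges.

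**Proposition 1.** *Let $\mathsf S$ be valid and let the dynamics be $\alpha$-MAL with $0<\alpha\le1/4$. Let $\mathbb P$ be the law of the agents' seeds and observations under LSA$(\mathsf S)$ in $\mathcal G$. Let $\mathbb Q$ be their law in $\tilde{\mathcal G}$ with no attack. There is a constant $C$ such that every event $\mathcal E$, over the infinite horizon, satisfies*
$$\mathbb P(\mathcal E)\le C\big(\log(1/\mathbb Q(\mathcal E))\big)^{-1/2}.$$
*Moreover, $x_t\to\tilde x=(\tilde x_k,w^*(\tilde x_k))$ in probability, and the budget is almost surely $O(T^{1-\alpha}\log^2T)$.*

### 3.3 Removing the Sketch

There are only countably many sketches, and the attacker can tell whether it is succeeding. Failed attempts do no lasting harm. Any finite history could have arisen from Gaussian noise in the surrogate, so convergent dynamics must eventually recover from it.

**Definition 5 (Black-box LSA).** Let $B(T)=T^{1-\alpha}\log^2(2T)$. The attack BLSA proceeds in attempts. An attempt that starts after round $\tau\ge0$ has *level* $\Lambda=\lceil1+\tau+\sum_{t\le\tau}c_t^2\rceil$. It draws a sketch independently from a fixed distribution that gives every sketch positive mass, and runs a fresh copy of LSA. It ends after the first round $T>\tau$ for which no $x'\in\mathcal X$ with $\|x'_k-z\|\le\varepsilon$ satisfies
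$$\sum_{t\le T'}\big(\|x_t-x'\|+|c_t|\big)\le e^{\Lambda^8}B(T')\quad\text{for all }T'\le T.\tag{5}$$

**Theorem 1.** *Let $0<\alpha\le1/4$. The real-time attacker BLSA depends only on $\mathcal X,k,z,\varepsilon$ and $\alpha$. For every game and every $\alpha$-MAL dynamics, the following hold almost surely, with random implied constants.*

1. ***[Steering]*** *There is $\tilde x\in\mathcal X$ with $\|\tilde x_k-z\|\le\varepsilon$ and $\sum_{t\le T}\|x_t-\tilde x\|=O(T^{1-\alpha}\log^2T)$.*
2. ***[Budget]*** $\sum_{t\le T}|c_t|=O(T^{1-\alpha}\log^2T)$.

*If the game is interior, it suffices that the dynamics be $\alpha$-MAL on the games whose NE is interior.*

The exponent $1-\alpha$ is below the exponent $1-2\alpha/3$ proved for SUSA, which knows $u$. It equals the lower bound that Yao et al. state for arbitrary attackers in their Corollary 1. Their budget bound is in expectation, whereas ours is almost sure.

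**Remark 1.** The proof uses convergence in one game only, the surrogate of Lemma 1. That game is $\beta/2$-strongly monotone, but its payoffs and derivatives may exceed those of $\mathcal G$. Dynamics tuned to known bounds are covered when the bounds leave room for it.

## 4 Efficiency and Robustness Together Against Lagged Attackers

We now let the attacker know a base game $\mathcal G$, and hence the victim's utility. For $\theta=(\theta_i)_{i\ne k}$, let $\mathcal G_\theta$ be obtained by adding $\langle\theta_i,x_i\rangle$ to $u_i$ for each $i\ne k$. The attacker does not know $\theta$. In a Cournot market, this means that it knows everything except the rivals' marginal costs. Let $\Theta$ be the set of $\theta$ for which $\mathcal G_\theta$ is interior.

Our defense is **C**ommit-and-**A**udit **G**radient **P**lay (CAGP), given as Algorithm 2 in Appendix B. The agents share a schedule and one secret fair bit per round. They exchange no messages, know no constants of the game, and do not know who the victim is.

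**Theorem 2.** *CAGP has the following properties.*

1. ***[Efficiency]*** *In every game whose NE is interior, with no attack,*
$$\mathbb E\|x_t-x^*\|^2=O(t^{-1/2}\log^{17}t).$$
2. ***[Robustness]*** *Let $\mathcal G$ be coupled. Fix any lagged attacker, which may depend on $\mathcal G$ and on the dynamics but not on $\theta$. For Lebesgue-almost every $\theta\in\Theta$, play in $\mathcal G_\theta$ converges to the NE of $\mathcal G_\theta$ almost surely on the event*
$$\sum_{t\le T}|c_t|=O(T/\log^2T).\tag{6}$$

CAGP takes one gradient step per epoch and has three ingredients.

First, while one agent measures her payoffs, the secret bit tells the others whether to use their current or their previous positions. A lagged attacker must treat both cases alike. By comparing the replayed case with her earlier measurements, the victim checks that the corruption has barely changed. This commits the attacker to a nearly fixed local corruption function.

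Second, the agents add noise to their gradient steps. Their play therefore reveals $\theta$ less precisely than the audits fix the corruption. A cheap attack needs the committed function to vanish at the false equilibrium, whose location depends on $\theta$. To achieve this, the attacker would have to predict $\theta$ better than its observations allow.

Third, an agent whose audit fails explores widely for a long time. An attacker satisfying (6) then has little effect on her gradient estimates.

Any attacker with expected budget $O(T^\rho)$, $\rho<1$, satisfies (6) almost surely. This follows from Markov's inequality and the Borel–Cantelli lemma along powers of two. Theorems 1 and 2 therefore give a separation for the same dynamics in the same games.

**Corollary 1.** *Let $\mathcal G$ be coupled, let $0<\alpha<1/4$, and let the agents run CAGP. For every $\theta\in\Theta$, a real-time attacker with no knowledge of the game steers the victim as in Theorem 1, with budget $\tilde O(T^{1-\alpha})$. A lagged attacker that knows $\mathcal G$ and has expected budget $O(T^\rho)$, for any $\rho<1$, can prevent convergence to the NE only for a null set of $\theta\in\Theta$.*

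**Remark 2.** Two restrictions in Theorem 2 cannot be dropped.

"Almost every" cannot become "every". For interior $z$, an attacker who knows $\theta$ can use $c_t=-\langle\nabla_yu(z,w^*(z)),y_t-z\rangle$. This produces a game with NE $(z,w^*(z))$, at which the corruption vanishes. The expected cost is $O(T^{1-\alpha})$.

Part 1 cannot be extended to all boundary equilibria. If $\mathcal X_k=[0,1]$ and $M>\max|\partial_yu|$, then $c_t=-My_t$ produces a game whose NE has $y=0$. Dynamics that are fast in that game are cheap to attack for every $\theta$.

## 5 Discussion

In this model, keeping utilities secret does not by itself protect fast learners. It does protect them, under the conditions of Theorem 2, when their actions are also hidden for one round.

Both theorems describe what is possible in the limit, and the constants in our proofs are far too large for practical use. Theorem 1 controls time averages and locates only the victim's limit. Last-iterate convergence and equilibrium play by the others are proved only when a valid sketch is given. The attack also relies on Gaussian noise of known variance. We do not know whether the defense can do without common bits, or whether it extends to a lagged attacker who sees $r_t$ before choosing $c_t$.

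## References

J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong, and H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

W. Ba, T. Lin, J. Zhang, and Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856, 2024.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

E. Garcelon, B. Roziere, L. Meunier, J. Tarbouriech, O. Teytaud, A. Lazaric, and M. Pirotta. Adversarial attacks on linear contextual bandits. *NeurIPS*, 2020.

E. Han and J. Scarlett. Adversarial attacks on Gaussian process bandits. *ICML*, 2022.

K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.

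T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Transactions on Automatic Control*, 1968.

L. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.

F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019.

H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.

I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

A. Rakhsha, X. Zhang, X. Zhu, and A. Singla. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv:2102.08492, 2021.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.

B. Satchidanandan and P. R. Kumar. Dynamic watermarking: Active defense of networked cyber-physical systems. *Proceedings of the IEEE*, 2017.

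O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

M. Tang, M. Abdelgalil, and J. I. Poveda. The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning. arXiv:2610.09120, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

F. Yao, Y. Cheng, E. Wei, and H. Xu. Single-agent poisoning attacks suffice to ruin multi-agent learning. *ICLR*, 2025.

# Appendix

## A Proofs in Section 3

Constants may depend on the game, the dynamics and the chosen valid sketch. They do not depend on time or on the level $\Lambda$.

### A.1 Proof of Lemma 1

Choose a rational interior point $\bar z\ne x_k^*$ within $\varepsilon/2$ of $z$, and let $x^0=(\bar z,w^*(\bar z))$. Then $\nabla_yu(x^0)\ne0$, since otherwise $x^0$ would satisfy (1).

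Let $L$ be a Lipschitz constant of $v$, and fix a rational $M\ge L^2/\beta+\beta$. Give the victim the utility $f_0=\bar u(\bar z,w)-\frac M2\|y-\bar z\|^2$. The resulting field $v^0$ does not depend on $\bar u$. For $x-x'=(e_y,e_w)$,
$$\langle v^0(x)-v^0(x'),x-x'\rangle\le-M\|e_y\|^2+L\|e_y\|\|e_w\|-\beta\|e_w\|^2\le-\tfrac{3\beta}4\|x-x'\|^2.$$
The NE of this game is $x^0$.

For small rational $\rho$, choose rational $\bar w$ and $\bar u$ with
$$\|\bar x-x^0\|\le\rho^2,\qquad|(u-\bar u)(x^0)|\le\rho^2,\qquad\|\nabla(u-\bar u)(x^0)\|\le\rho.$$
The following estimates are uniform as $\rho\to0$. The vector $q$ stays bounded, so these data form a sketch. On $\operatorname{supp}\chi$ we have $u-\bar u=O(\rho^2)$, which gives condition 1.

The function $R=\chi\cdot(u-\bar u)$, its gradient and its Hessian are $O(\rho^2)$, $O(\rho)$ and $O(1)$, respectively. Hence
$$f-f_0=-MR\,\langle y-\bar z,q\rangle-\tfrac M2R^2\|q\|^2$$
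has gradient $O(\rho^2)$ and Hessian $O(\rho)$. So the field $\tilde v$ of the surrogate is $\beta/2$-strongly monotone for small $\rho$, which is condition 2.

Applying (1) in both games gives
$$\tfrac\beta2\|\tilde x-x^0\|^2\le\langle\tilde v(x^0)-v^0(x^0),\tilde x-x^0\rangle,$$
so $\|\tilde x-x^0\|=O(\rho^2)$. For small $\rho$, therefore, $\chi(\tilde x)=1$, and $\tilde x_k$ is interior and within $\varepsilon$ of $z$. If $x^0$ is interior, so is $\tilde x$. The victim's first-order condition at $\tilde x$ is
$$(I+\nabla_yR\,q^\top)(\tilde x_k-\bar z+Rq)=0.$$
The matrix is $I+O(\rho)$, so the vector vanishes. Equation (3) completes condition 3. ∎

### A.2 The Level-Set Attack

Place $\mathcal X$ inside an open cube. List the real trigonometric basis of the cube as $g_1,g_2,\dots$ in order of frequency, with $|g_i|\le1$. Define $\phi(x)=(g_i(x)/(2i^3))_{i\ge1}$, so that $\|\phi(x)\|\le1$. The function $u$ has a smooth periodic extension from $\mathcal X$, whose Fourier coefficients decay faster than any power. Thus $u=\langle\vartheta,\phi(\cdot)\rangle$ on $\mathcal X$ for some $\vartheta\in\ell^2$.

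**Algorithm 1: LSA$(\mathsf S)$.** Start with a sequence $\mu$ of independent $N(0,1)$ variables, with $\pi=0$, and with $\Sigma=V=I$ on $\ell^2$. In round $t$, write $\phi_t=\phi(x_t)$ and do the following.

1. Set $m_t=\langle\mu,\phi_t\rangle$, $h_t=\langle\phi_t,\Sigma\phi_t\rangle$ and $\sigma_t=\langle\phi_t,V^{-1}\phi_t\rangle^{1/2}$.
2. Let $p_t$ be $\langle\pi,\phi_t\rangle$ clipped to $[\bar u(x_t)-\rho,\bar u(x_t)+\rho]$. Set $\lambda_t=\partial_r\Phi(x_t,p_t)$ and $a_t=1-\lambda_t$. Apply the corruption (4).
3. After seeing $r_t$, draw $\zeta_t\sim N(0,1)$ and update, in this order,
$$\mu\leftarrow\mu+\frac{a_t(r_t-m_t)-\zeta_t/2}{1+a_th_t}\,\Sigma\phi_t,\qquad\Sigma\leftarrow\Sigma-\gamma_t\,\Sigma\phi_t\phi_t^\top\Sigma,$$
where $\gamma_t=(\tfrac34-\lambda_t^2+a_t^2h_t)/(1+a_th_t)^2$.
4. Set $s_t=m_t+2\zeta_t$ and $V\leftarrow V+\sigma_t\phi_t\phi_t^\top$. Let $\pi$ minimize $\|\pi\|^2+\sum_l\sigma_l(s_l-\langle\pi,\phi_l\rangle)^2$, summed over the rounds of this run.

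The series defining $m_t$ converges absolutely, almost surely. For every sketch, valid or not, the inequality in Definition 4 gives $|\lambda_t|\le1/2$. Inductively $0\prec\Sigma\preceq I$, so $h_t\le1$ and $\gamma_t\ge2/25$. Also
$$1-\gamma_th_t=\frac{1+(2a_t-\frac34+\lambda_t^2)h_t}{(1+a_th_t)^2}>0.$$
By the Sherman–Morrison formula, step 3 adds $\omega_t\phi_t\phi_t^\top$ to $\Sigma^{-1}$, with $\omega_t=\gamma_t/(1-\gamma_th_t)\ge2/25$.

**Lemma 2.** *Along every sequence of actions, $\sum_t(h_t^2+\sigma_t^4)\le C$ and $\sum_{t\le T}\sqrt{h_t}\le CT^{7/12}$.*

*Proof.* Consider any recursion $W_0=I$, $W_t=W_{t-1}+\omega_t\phi_t\phi_t^\top$ with $\omega_t\ge0$. Fix $\omega,\eta\in(0,1]$. Take $N$ rounds in which $\omega_t\ge\omega$ and $\langle\phi_t,W_{t-1}^{-1}\phi_t\rangle\ge\eta^2$, and let $A=\omega\sum\phi_t\phi_t^\top$ over these rounds.

Add the terms of $A$ to $I$ in order. The partial sum before round $t$ is at most $W_{t-1}$, so each term multiplies the determinant by at least $1+\omega\eta^2$. Since $A_{ii}\le\omega Ni^{-6}$, Hadamard's inequality gives
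$$\tfrac12\omega N\eta^2\le\log\det(I+A)\le\int_0^\infty\log(1+\omega Ns^{-6})\,ds=C(\omega N)^{1/6}.$$
Hence $N\le C\omega^{-1}\eta^{-12/5}$.

With $W=\Sigma^{-1}$ and $\omega=2/25$, the $l$-th largest $\sqrt{h_t}$ is $O(l^{-5/12})$. With $W=V$ and $\omega=\eta$, the $l$-th largest $\sigma_t$ is $O(l^{-5/17})$. Summing proves the lemma. ∎

### A.3 The Simulation Is Accurate

Fix a valid sketch, and suppose LSA starts after round $\tau$ and runs forever. Let $\mathbb P$ be the law of the whole process. Let $\mathbb P^\circ$ be the law when the initial $\mu$ is shifted by $\vartheta$. The attacker cannot make this shift, which serves only the analysis. By the Cameron–Martin formula, $d\mathbb P/d\mathbb P^\circ$ has second moment $e^{\|\vartheta\|^2}$. Thus every event satisfies
$$\mathbb P(\mathcal E)\le C\,\mathbb P^\circ(\mathcal E)^{1/2}.\tag{7}$$

Let $\mathcal F_t$ be generated by the seeds, the entire history through round $\tau$, and all agents' observations and all $s_l$ through round $t$. Define
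$$E_t=u(x_t)-m_t,\qquad\psi_t=\Phi(x_t,p_t)+\lambda_t(u(x_t)-p_t)-f(x_t).$$
The quantities $x_t,p_t,\lambda_t,h_t,\sigma_t,\psi_t$ are $\mathcal F_{t-1}$-measurable. Equation (4) gives
$$c_t=f(x_t)-u(x_t)+\psi_t+a_tE_t,\qquad\tilde r_t=f(x_t)+\psi_t+a_tE_t+\xi_t.\tag{8}$$

**Lemma 3.** *Under $\mathbb P^\circ$, the law of $E_t$ given $\mathcal F_{t-1}$ is $N(0,h_t)$, and $\mathbb E^\circ\sum_{t>\tau}\psi_t^2\le C$.*

*Proof.* We show by induction that, given $\mathcal F_{t-1}$, the sequence $\Delta=\vartheta-\mu$ is centered Gaussian with covariance $\Sigma$. This holds at the start of the run. Drop the index $t$, so that $E=\langle\Delta,\phi\rangle$.

Apart from the other agents' independent noises, round $t$ reveals $O_1=aE+\xi$ and $O_2=-E+2\zeta$. The new error is $\Delta-J\Sigma\phi$, where
$$J=\frac{a(E+\xi)-\zeta/2}{1+ah}.$$
Conditionally on $\mathcal F_{t-1}$,
$$\operatorname{Cov}(\Delta,O_1)=a\Sigma\phi,\quad\operatorname{Cov}(J,O_1)=a,\quad\operatorname{Cov}(\Delta,O_2)=-\Sigma\phi,\quad\operatorname{Cov}(J,O_2)=-1.$$
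The new error is therefore uncorrelated with $(O_1,O_2)$, and hence independent of it. Its covariance is
$$\Sigma-\Big(\frac{2a}{1+ah}-\frac{a^2(1+h)+1/4}{(1+ah)^2}\Big)\Sigma\phi\phi^\top\Sigma=\Sigma-\gamma\,\Sigma\phi\phi^\top\Sigma.$$
This completes the induction.

Next, let $\pi_t,V_t$ be the values after round $t$, and put
$$U_t=\langle\vartheta-\pi_t,V_t(\vartheta-\pi_t)\rangle,\qquad e_t=\langle\vartheta-\pi_{t-1},\phi_t\rangle,\qquad\xi'_t=s_t-u(x_t).$$
Then $e_t^2\le\sigma_t^2U_{t-1}$, and $\xi'_t$ is conditionally $N(0,4+h_t)$.

The objective in step 4 exceeds its minimum by $U_t$ at $\vartheta$. In round $t$, its value at $\vartheta$ grows by $\sigma_t\xi_t'^2$, and its minimum grows by $\sigma_t(e_t+\xi'_t)^2/(1+\sigma_t^3)$. Therefore
$$U_t-U_{t-1}=\frac{\sigma_t^4\xi_t'^2-2\sigma_te_t\xi'_t-\sigma_te_t^2}{1+\sigma_t^3}.$$
This increment has conditional mean at most $5\sigma_t^4$ and conditional variance at most $C\sigma_t^4(1+U_{t-1})$. So $Y_t=(1+U_t)^2$ satisfies $\mathbb E^\circ[Y_t\mid\mathcal F_{t-1}]\le(1+C_1\sigma_t^4)Y_{t-1}$.

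The weights $K_t=\exp(-(C_1+1)\sum_{\tau<l\le t}\sigma_l^4)$ are predictable, and Lemma 2 bounds them below by a positive constant. We have
$$\mathbb E^\circ\big[K_tY_t+K_t\sigma_t^4Y_{t-1}\big]\le\mathbb E^\circ[K_{t-1}Y_{t-1}].$$
Telescoping from $Y_\tau=(1+\|\vartheta\|^2)^2$ gives $\mathbb E^\circ\sum e_t^4\le\mathbb E^\circ\sum\sigma_t^4Y_{t-1}\le C$.

Finally, $\psi_t=\frac M2\|q\|^2\chi(x_t)^2(u(x_t)-p_t)^2$, since $\Phi$ is quadratic in $r$. By condition 1 of validity, clipping does not increase the error on $\operatorname{supp}\chi$. Hence $|\psi_t|\le Ce_t^2$. ∎

**Lemma 4.** *Let $0\le\tau<\Lambda$ be integers. Suppose the attacker's first $\tau$ corruptions satisfy $\sum c_t^2\le\Lambda$, after which it runs LSA with the valid sketch forever. Then every event $\mathcal E$ determined by the agents' seeds and observations satisfies*
$$\mathbb P^\circ(\mathcal E)\le C\Lambda/\log(1/\mathbb Q(\mathcal E)).\tag{9}$$
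*Moreover, $\Gamma=\sup_T B(T)^{-1}\sum_{t\le T}(\|x_t-\tilde x\|+|c_t|)$ is $\mathbb P$-almost surely finite, and $\mathbb P(\Gamma>e^{\Lambda^8})\le C\Lambda^{-7/2}$.*

*Proof.* Consider the Kullback–Leibler divergence between the laws of the agents' data under $\mathbb P^\circ$ and $\mathbb Q$. We use the chain rule, and by convexity we may condition on more than the agents' past data. Only the victim's observations contribute.

A round $t\le\tau$ contributes at most $\frac12\mathbb E^\circ(u(x_t)+c_t-f(x_t))^2$. In a later round, (8) and Lemma 3 show that $\tilde r_t$ is conditionally $N(f(x_t)+\psi_t,1+a_t^2h_t)$. That round contributes at most
$$\tfrac12\mathbb E^\circ\big[\psi_t^2+a_t^2h_t-\log(1+a_t^2h_t)\big]\le C\,\mathbb E^\circ[\psi_t^2+h_t^2].$$
By Lemmas 2 and 3, the total divergence is at most $C\Lambda$. The standard inequality $\mathbb P^\circ(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}+\log2$ gives (9).

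Now define
$$\Gamma_1=\sum_{t\ge1}\frac{\|x_t-\tilde x\|}{B(t)},\qquad\Gamma_2=\sum_{t>\tau}\frac{|\psi_t|+|E_t|}{B(t)}.$$
The function $f-u$ is Lipschitz and vanishes at $\tilde x$. Also $\sum_{t\le\tau}|c_t|\le\Lambda$, and $B$ is increasing. So (8) gives $\Gamma\le C(\Lambda+\Gamma_1+\Gamma_2)$.

Convergence in the surrogate gives $\mathbb E_{\mathbb Q}\Gamma_1\le C\sum_t1/(t\log^2(2t))<\infty$. Lemmas 2 and 3 and Cauchy–Schwarz give
$$\mathbb E^\circ\sum_{\tau<t\le T}(|\psi_t|+|E_t|)\le CT^{7/12}.$$
Since $1-\alpha>7/12$, summing over dyadic blocks gives $\mathbb E^\circ\Gamma_2\le C$. By Markov's inequality and (9), for all large $K$,
$$\mathbb P^\circ(\Gamma_1+\Gamma_2>K)\le C\Lambda/\log K.$$
Letting $K\to\infty$ and using (7) proves finiteness. Taking $K=e^{\Lambda^8/2}$ and using (7) proves the tail bound for large $\Lambda$. Enlarging $C$ covers the remaining values. ∎

### A.4 Proofs of Proposition 1 and Theorem 1

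*Proof of Proposition 1.* Apply Lemma 4 with $\tau=0$ and $\Lambda=1$, together with (7). Convergence in probability follows because $\mathbb Q(\|x_t-\tilde x\|>\eta)\to0$ for each $\eta>0$. The other agents' utilities are unchanged in the surrogate, so $\tilde x_{-k}=w^*(\tilde x_k)$. ∎

*Proof of Theorem 1.* Fix a valid sketch $\mathsf S$ from Lemma 1. For integers $0\le\tau<\Lambda$, let $\mathcal E_{\tau,\Lambda}$ be the event that an attempt starts after round $\tau$, has level $\Lambda$, draws $\mathsf S$, and eventually ends.

Compare BLSA with the following attacker. It copies BLSA for $\tau$ rounds, except that it switches to $c_t=0$ if copying would push $\sum c_t^2$ above $\Lambda$. It then runs LSA$(\mathsf S)$ forever. Couple the two attackers through the same randomness. On $\mathcal E_{\tau,\Lambda}$ they agree until the attempt ends, at which point (5) fails for $x'=\tilde x$. Lemma 4 therefore gives $\mathbb P(\mathcal E_{\tau,\Lambda})\le C\Lambda^{-7/2}$.

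These bounds are summable over all pairs $\tau<\Lambda$. By Borel–Cantelli, only finitely many attempts that use $\mathsf S$ end. An infinite sequence of independent draws contains $\mathsf S$ infinitely often, so almost surely some attempt never ends.

For that attempt, the sets of points $x'$ allowed by (5) are nonempty, compact and decreasing in $T$. Any point of their intersection gives both conclusions.

We used convergence of the dynamics only in the surrogate of $\mathsf S$. The last assertion of the theorem thus follows from the last assertion of Lemma 1. ∎

## B Technical Details for Section 4

### B.1 Commit-and-Audit Gradient Play

After translating the action sets and scaling them by a common factor, we may assume $[-1,1]^{d_i}\subset\mathcal X_i$. For epochs $j=2,3,\dots$, put
$$N_j=\lceil e^{\sqrt j}\rceil,\quad\nu_j=e^{-\sqrt j/4},\quad\eta_j=j^{-1/4},\quad\delta_j=\min\{j^4\nu_j,\eta_j\},\quad\kappa_j=\delta_j/j^2.$$
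For large $j$ we have $\delta_j=j^4\nu_j$ and $\kappa_j=j^2\nu_j$.

Agent $i$ keeps a *center* $\hat x_i^j$, with $\hat x_i^1=\hat x_i^2=0$. Her *cube* in epoch $j$ is $\hat x_i^j+\delta_j[-1,1]^{d_i}$. Her *tripled cube* has the same center and three times the radius. A *fit* is a least-squares polynomial of degree at most two in her own action. The common bit in round $t$ is $b_t\in\{0,1\}$.

**Algorithm 2: CAGP.** In epoch $j$ the agents take turns. The turn of agent $i$ is as follows.

1. **Measure.** For each $s\in\{-1,0,1\}^{d_i}$, she plays $\hat x_i^j+\delta_js$ for $N_j$ rounds. In these rounds the others play $\hat x_{-i}^{\,j-b_t}$. For each $s$ and $b$, she averages her observations over the rounds with $b_t=b$, or over all $N_j$ rounds if there are none. Let $P_j^b$ be the fit to these averages. She draws $Z_i^j\sim N(0,I)$ and sets $G_i^j=\nabla P_j^0(\hat x_i^j)+\kappa_jZ_i^j$.
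2. **Audit.** She runs three tests.
   - (T1) For each $s$, her $N_j$ observations lie in an interval of length $j$.
   - (T2) $|P_j^1-P_{j-1}^0|\le j^3\nu_j^2$ on her cube. This test is omitted for $j=2$.
   - (T3) $\|G_i^j\|\le\delta_j$.

   She is *alert* if one of her tests failed in some epoch in $[j/2,j]$, and *calm* otherwise.
3. **Check.** For $3^{d_i}N_j$ further rounds the others play $\hat x_{-i}^j$. If calm, she plays her center and sets $D_i^j=G_i^j$. If alert, she plays each point $\hat x_i^j+\eta_js$ for $N_j$ rounds and computes the fit $R_j$ to the averages. With $\Delta=\nabla(R_j-P_j^0)(\hat x_i^j)$, she sets $D_i^j=G_i^j$ if $\|\Delta\|\le\eta_j$, and $D_i^j=G_i^j+\Delta$ otherwise.

At the end of the epoch, $\hat x_i^{j+1}$ is the projection of $\hat x_i^j+\eta_jD_i^j$ onto $(1-\eta_{j+1})\mathcal X_i$.

All actions are feasible by convexity. The number of rounds through epoch $j$ is of order $\sqrt j\,N_j$. We write $\hat x^j=(\hat y^j,\hat w^j)$.

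### B.2 Estimates in Good Epochs

Call epoch $j$ *good* if the following hold, where each sum runs over the $N_j$ rounds devoted to one grid point.

- Every payoff noise is at most $j/8$ in absolute value, and every $\|Z_i^j\|\le j$.
- Each of $\sum(b_t-\frac12)$, $\sum\xi_{t,i}$ and $\sum b_t\xi_{t,i}$ is at most $j\sqrt{N_j}$ in absolute value.
- In the victim's step 1, each $|\sum(b_t-\frac12)c_t\mathbf 1\{|c_t|\le2j\}|$ is at most $j^2\sqrt{N_j}$.

In her step 1 the victim's action does not depend on $b_t$. A lagged attacker therefore chooses $c_t$ independently of $b_t$, and the last sum is a martingale. This is the only place where the lag is used. Gaussian tail bounds and Azuma's inequality show that epoch $j$ fails to be good with probability $O(e^{-cj^2})$, for some $c>0$.

Under attack we work on the event (6), and constants may depend on the sample path. The total corruption through epoch $j$ is then $O(N_j/\sqrt j)$. So the average of $|c_t|$ at any grid point is $O(j^{-1/2})$. Let $F_j$ be the fit to the average corruptions $\bar c_j(s)$ in the victim's step 1.

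**Lemma 5.** *The following hold in every sufficiently late good epoch.*

1. *For an unpoisoned agent $i$, the fit $P_j^b$ is within $O(j\nu_j^2)$ of $u_i(\cdot,\hat x_{-i}^{j-b})$ on her tripled cube. Also $D_i^j=G_i^j=v_i(\hat x^j)+O(j^3\nu_j)$.*
2. *If the victim is alert, then $D_k^j=v_k(\hat x^j)+O(\eta_j)$.*
3. *If the victim passes (T1), then her $P_j^b$ is within $O(j^2\nu_j^2)$ of $u(\cdot,\hat w^{j-b})+F_j$ on her tripled cube. Also $G_k^j=v_k(\hat x^j)+\nabla F_j(\hat y^j)+o(1)$.*

*Proof.* A fit is linear in the data and reproduces quadratics. Suppose the data on a grid of radius $\delta$ are within $\tau$ of a smooth function. By Taylor's theorem and rescaling, the fit has error $O(\tau+\delta^3)$ on the cube of radius $3\delta$. Its gradient at the center has error $O(\tau/\delta+\delta^2)$.

For an unpoisoned agent, $\tau=O(j\nu_j^2)$. If she is alert, it follows that $\|\Delta\|=o(\eta_j)$, so she still uses $G_i^j$. This proves part 1.

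For the victim's fit $R_j$ we have $\tau=O(j^{-1/2})$ and $\delta=\eta_j$, so its gradient has error $O(\eta_j)$. By construction, $D_k^j$ is within $\eta_j+j\kappa_j$ of that gradient. This proves part 2.

For part 3, fix $s$. By (T1), the corruptions at this grid point lie in an interval of length $j+j/4+O(1)$. At least one of them has absolute value at most $1$, so all satisfy $|c_t|\le2j$. Let $N^b$ be the number of these rounds with $b_t=b$. The average corruption over them differs from $\bar c_j(s)$ by
$$\frac1{N^b}\Big[\sum_t\big(\mathbf 1\{b_t=b\}-\tfrac12\big)c_t-\bar c_j(s)\big(N^b-\tfrac{N_j}2\big)\Big]=O(j^2\nu_j^2).$$
Part 3 follows by linearity of the fit. ∎

We also need two contraction bounds. If $x^*$ is interior, then $v(x^*)=0$ and $x^*\in(1-\eta_{j+1})\mathcal X$ for large $j$. Projections are nonexpansive, and $v$ is Lipschitz and strongly monotone. Hence, for large $j$,
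$$\|\hat x^{j+1}-x^*\|\le(1-\tfrac{\beta\eta_j}2)\|\hat x^j-x^*\|+\eta_j\|D^j-v(\hat x^j)\|.\tag{10}$$
Likewise, fix $y$ with $w^*(y)$ interior. In late good epochs, Lemma 5(1) gives
$$\|\hat w^{j+1}-w^*(y)\|\le(1-\tfrac{\beta\eta_j}2)\|\hat w^j-w^*(y)\|+O(\eta_j)\big(\|\hat y^j-y\|+j^3\nu_j\big).\tag{11}$$

We solve these recursions with the following fact. For a bounded nonnegative sequence $E_j$ and a fixed $a$,
$$E_{j+1}\le(1-\tfrac{\beta\eta_j}2)E_j+C\eta_jj^a\nu_j\ \text{ for }J/2\le j<J\quad\Longrightarrow\quad E_J=O(J^a\nu_J).\tag{12}$$
Indeed, consecutive values of $j^a\nu_j$ have ratio $1-O(j^{-1/2})\ge1-\beta\eta_j/4$ for large $j$. Induction then gives $E_J\le(4C/\beta)J^a\nu_J+O(e^{-cJ^{3/4}})$.

### B.3 Proof of Theorem 2, Part 1

Suppose there is no attack, $J$ is large, and all epochs in $[J/8,J]$ are good. By Lemma 5(1), (10) and (12), both $\|\hat x^j-x^*\|$ and $\|G^j\|$ are $O(j^3\nu_j)$ for $J/4\le j\le J$.

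All tests then pass for $J/2\le j\le J$. This is immediate for (T1) and (T3). For (T2), each center has moved by at most $\delta_{j-1}$, so the current cube lies in the previous tripled cube. On it, both $P_j^1$ and $P_{j-1}^0$ are within $O(j\nu_j^2)$ of $u_i(\cdot,\hat x_{-i}^{j-1})$.

Thus all agents are calm in epoch $J$, and every profile played in it is within $O(J^4\nu_J)$ of $x^*$. For a round $t$ of that epoch,
$$\mathbb E\|x_t-x^*\|^2=O(J^8\nu_J^2+e^{-cJ^2}).$$
Since $t=O(\sqrt J\,e^{\sqrt J})$ and $J=O(\log^2t)$, this is $O(t^{-1/2}\log^{17}t)$. ∎

### B.4 Proof of Theorem 2, Part 2

Let $\theta\in\Theta$, and let $x^*$ and $w^*$ refer to $\mathcal G_\theta$. Almost surely, all late epochs are good. Each action played in epoch $j$ is within $O(\eta_j)$ of that agent's current or previous center. It therefore suffices to show that $\hat x^j\to x^*$.

**Step 1: infinitely many failed audits restore convergence.** Suppose the victim fails a test in infinitely many epochs, and let $E_j=\|\hat x^j-x^*\|$. If she is alert in all epochs from a large $j_1$ to $j-1$, then Lemma 5 and (10) give
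$$E_j\le E_{j_1}\prod_{l=j_1}^{j-1}(1-\beta\eta_l/2)+O(\eta_{j_1}).\tag{13}$$
If she is eventually always alert, this shows that $E_j\to0$.

Otherwise alert and calm runs alternate forever. An alert run that starts at $j_1$ starts with a failed test, so it includes $[j_1,2j_1]$. By (13), the error is $o(1)$ when the next calm run begins.

During that calm run (T3) holds, so the victim's center moves by at most $\sum_{l\ge j_1}\eta_l\delta_l=o(1)$. Inequality (11) with $y=x_k^*$ keeps the error $o(1)$ up to the start of the next alert run. Inequality (13) keeps it $o(1)$ throughout that run. Hence $E_j\to0$.

**Step 2: passing the audits commits the attacker.** Suppose instead that the victim passes all tests from some epoch on. We will use the estimate
$$\sum_{l\ge j}l^a\nu_l^p=O(j^{a+1/2}\nu_j^p)\qquad(p=1,2).$$
She is eventually calm, so by (T3) her center converges to some $\tilde y$, with $\|\hat y^j-\tilde y\|=O(j^5\nu_j)$. Put $\tilde x=(\tilde y,w^*(\tilde y))$. By (11) and (12),
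$$\|\hat x^j-\tilde x\|=O(j^5\nu_j).\tag{14}$$
If $\nabla_yu(\tilde x)=0$, then $\tilde x$ satisfies (1) and equals $x^*$. Let $\mathcal B$ be the remaining event: $\theta\in\Theta$, (6) holds, all late epochs are good, the victim passes all late tests, and $\nabla_yu(\tilde x)\ne0$. We work on $\mathcal B$.

By (T3), her cube lies in her previous tripled cube. By Lemma 5(3), $P_j^1$ and $P_{j-1}^0$ approximate the same function $u(\cdot,\hat w^{j-1})$, plus $F_j$ and $F_{j-1}$ respectively. So (T2) gives $F_j-F_{j-1}=O(j^3\nu_j^2)$ on her cube.

This difference is a quadratic, the cube has radius $j^4\nu_j$, and $\tilde y$ lies within $O(j)$ radii of its center. At $\tilde y$, the difference therefore has value $O(j^5\nu_j^2)$, gradient $O(\nu_j)$ and Hessian $O(j^{-5})$. Summing over epochs shows that $\nabla^2F_j$ is bounded. It also shows that $F_j(\tilde y)$ and $\nabla F_j(\tilde y)$ are within $O(\sqrt j\,\nu_j)$ of limits.

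These are also the limits of $F_j(\hat y^j)$ and $\nabla F_j(\hat y^j)$. The first is $0$, because $\bar c_j(s)\to0$ for each $s$. The second is $-\nabla_yu(\tilde x)$, by (T3) and Lemma 5(3).

From now on let $v$ denote the field of the base game $\mathcal G$. Since $w^*(\tilde y)$ is interior, we have shown that
$$F_j(\tilde y)=O(\sqrt j\,\nu_j),\qquad\nabla F_j(\tilde y)+v_k(\tilde x)=O(\sqrt j\,\nu_j),\qquad v_{-k}(\tilde x)+\theta=0.\tag{15}$$

**Step 3: the play reveals little about $\theta$.** Draw $\theta\sim N(0,I)$ independently of all other randomness. Let $\mathcal I_1$ be generated by all payoff noises, all common bits, all $Z_k^j$, and the attacker's randomness. Let $\mathcal I_j$ be generated by $\mathcal I_1$ and $G_{-k}^2,\dots,G_{-k}^j$.

Fix the centers and an agent $i\ne k$. The term $\langle\theta_i,x_i\rangle$ adds exactly that linear function to each of her fits. It therefore has no effect on (T1), (T2) or $\Delta$. Her behavior depends on $\theta_i$ and her variables $Z_i^j$ only through the vectors $G_i^j$. The victim and the attacker are affected by $\theta$ only through the actions played.

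By induction, all actions and corruptions through epoch $j$, and the center $\hat x^{j+1}$, are $\mathcal I_j$-measurable. Moreover,
$$G_{-k}^j=\theta+\kappa_jZ_{-k}^j+(\text{an }\mathcal I_{j-1}\text{-measurable vector}).$$
Given $\mathcal I_j$, the vector $\theta$ is thus Gaussian with covariance $(1+\sum_{l\le j}\kappa_l^{-2})^{-1}I$. For large $j$, its standard deviation in every direction is at least $c\kappa_j/\sqrt j=cj^{3/2}\nu_j$. So any $\mathcal I_j$-measurable unit vector $\omega_j$ and number $m_j$ satisfy
$$\mathbb P\big(|\langle\omega_j,\theta\rangle-m_j|\le j\nu_j\big)=O(j^{-1/2}).\tag{16}$$

**Step 4: a successful attack would predict $\theta$ too well.** Write $\tilde x-\hat x^j=(e_y,e_w)$ and $g_j=\nabla F_j(\hat y^j)$. Let $H$ be the Jacobian of $v$ at $\hat x^j$. We write $\approx$ for equality, on $\mathcal B$, up to an $\mathcal I_j$-measurable term and an error $O(\sqrt j\,\nu_j)$.

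Expand (15) around $\hat x^j$. By (14), the second-order remainders are $o(\nu_j)$. We obtain
$$\langle g_j,e_y\rangle\approx0,\qquad(\nabla^2F_j+H_{yy})e_y+H_{yw}e_w\approx0,\qquad H_{wy}e_y+H_{ww}e_w\approx-\theta.$$
Strong monotonicity gives $\|H_{ww}^{-1}\|\le1/\beta$. Eliminating $e_w$ yields
$$A_je_y\approx H_{yw}H_{ww}^{-1}\theta,\qquad A_j=\nabla^2F_j+H_{yy}-H_{yw}H_{ww}^{-1}H_{wy}.$$

Choose an $\mathcal I_j$-measurable unit vector $a_j\in\mathbb R^{d_k}$ such that $A_j^\top a_j$ is a multiple of $g_j$ whenever $g_j\ne0$. This is possible because it imposes only $d_k-1$ linear conditions. On $\mathcal B$ the multiple stays bounded, since $A_j$ is bounded and $g_j\to-\nabla_yu(\tilde x)\ne0$. Therefore
$$\langle H_{ww}^{-\top}H_{yw}^\top a_j,\theta\rangle\approx\langle A_j^\top a_j,e_y\rangle\approx0.$$

The game is coupled and $\mathcal X$ is compact, so the norm of $H_{ww}^{-\top}H_{yw}^\top a_j$ is bounded below by a positive constant. Normalize this vector to obtain $\omega_j$. There are then $\mathcal I_j$-measurable numbers $m_j$ with $|\langle\omega_j,\theta\rangle-m_j|=O(\sqrt j\,\nu_j)$ on $\mathcal B$.

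On $\mathcal B$, the event in (16) thus holds for all large $j$. Fatou's lemma and (16) give $\mathbb P(\mathcal B)=0$. The Gaussian density is positive, so by Fubini's theorem $\mathcal B$ has probability zero for Lebesgue-almost every $\theta$. Together with Steps 1 and 2, this proves the theorem. ∎
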